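\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand\R{\mathbb{R}}
\newcommand\norm[1]{\|#1\|}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\E{\mathcal{E}}
\DeclareMathOperator{\Proj}{\mathbf{P}}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Err}{Err}

\begin{document}

\title{Successive projections versus a single projection:\\
worst-case errors in the nonstationary iterated Tikhonov method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The range-relaxed \emph{nonstationary iterated Tikhonov} (NIT) method replaces one
projection onto a level set of the residual by a chain of such projections. We show
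that this never increases the worst-case error. The operator is linear, acts between
Hilbert spaces and is not onto. The set of admissible solutions is any set closed under
damping of spectral components, for instance a source set. Whatever the multipliers,
an NIT iterate with residual $\mu$ not below the noise level $\delta$ has an error no
larger than the worst-case error of Tikhonov regularization at discrepancy level $\mu$.
Among the continuous rules that reach the level $\mu$ in at most $n$ steps, equal
multipliers give the smallest worst-case error.

Two applications are given for H\"older source sets of order $\nu$ and radius $\rho$,
with stopping level $\tau\delta$, $\tau\ge1$. I) For $\nu\le1/2$, every range-relaxed
run obeys the sharp bound $\rho^{1/(2\nu+1)}((\tau+1)\delta)^{2\nu/(2\nu+1)}$.
II) For $\nu>1/2$, and operators of norm one whose spectrum has no large gaps near zero,
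the worst error over all runs is asymptotic to
$((\sqrt5-1)/2)^{5/4}\sqrt{\rho\delta}$.
\end{abstract}

\section{Introduction} \label{sec:intro}

In this article we study the accuracy of the range-relaxed nonstationary iterated
Tikhonov (rrNIT) method of Boiger, Leit\~ao and Svaiter \cite{BLS}. Their starting point
is the projection of an initial guess onto a level set of the residual, that is,
Tikhonov regularization with Morozov's discrepancy principle. They replace this
projection by a chain of projections onto nested level sets, where each level may be
picked freely from a range.

Projections onto nested convex sets do not compose to a projection. The final iterate
therefore depends on every choice made along the way, and in general it is not the
point of the final level set nearest to the initial guess. We ask what this costs.
\emph{Can a chain of projections have a larger worst-case error than the single
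projection it replaces, and which chains are the best?}

The \textit{inverse problem} under consideration is
\begin{equation} \label{eq:ip}
Ax=y, \qquad \norm{y^\delta-y}\le\delta,
\end{equation}
where $A:X\to Y$ is a bounded linear operator between real Hilbert spaces,
$y\in\Range(A)$, and only $y^\delta$ and $\delta>0$ are known. After a translation the
initial guess is $x_0=0$, and we seek the solution $x^\dag\in\Ker(A)^\perp$. Let
$T:=A^*A$ and $\Omega_\mu:=\{x:\norm{Ax-y^\delta}\le\mu\}$. The NIT iteration with
Lagrange multipliers $\lambda_k>0$ reads
\begin{equation} \label{eq:nit}
x_k=x_{k-1}+\lambda_k(I+\lambda_kT)^{-1}A^*(y^\delta-Ax_{k-1}).
\end{equation}
With $\mu_k:=\norm{Ax_k-y^\delta}$, the iterate $x_k$ is the orthogonal projection
$\Proj_{\Omega_{\mu_k}}(x_{k-1})$. Given $p\in(0,1)$ and $\tau\ge1$, a \emph{run} of the
rrNIT method \cite[Algorithm~2]{BLS} is any sequence \eqref{eq:nit} with
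\begin{equation} \label{eq:range}
\delta\le\mu_k\le p\,\mu_{k-1}+(1-p)\delta,
\end{equation}
stopped at the first $k\ge0$ with $\mu_k\le\tau\delta$. In \cite{BLS} it is assumed that
$\tau>1$. We also admit $\tau=1$, in which case a run may be infinite.

For fixed data, a chain can be far worse than a single projection.

\begin{example} \label{ex:data}
Let $A:\R^2\to\R^3$, $A(\xi_1,\xi_2)=(\xi_1,\varepsilon\xi_2,0)$, with $0<\varepsilon<1$.
Take $\delta=\sqrt2$ and $y^\delta=y=((1+\varepsilon^{-2})^2,4,0)$. The multipliers
$\lambda_1=\lambda_2=\varepsilon^{-2}$ give the residual vectors
$(1+\varepsilon^{-2},2,0)$ and $(1,1,0)$. For small $\varepsilon$ this is a run, with
$\mu_2=\delta$ and $\norm{x^\dag-x_2}>1/\varepsilon$. The multiplier $\lambda$ of
$\Proj_{\Omega_\delta}(0)$ satisfies $1+\lambda\ge\varepsilon^{-4}/\sqrt2$, and hence
$\norm{x^\dag-\Proj_{\Omega_\delta}(0)}\le\sqrt2\,(1+4\varepsilon)$.
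\end{example}

Our main result is that this loss disappears entirely in the worst case. Suppose that
$A$ is not onto, and let $x^\dag$ vary in a \emph{solid} set $M$, that is, a set closed
under damping of spectral components. For $\mu\ge\delta$, let $\E_N(\mu)$ be the
worst-case error on $M$ of the stationary iterated Tikhonov method of real order
$N\ge1$ at discrepancy level $\mu$. The order $N=1$ gives the single projection, and
$N=\infty$ gives Showalter's method. We prove that $\E_N(\mu)$ is nonincreasing in $N$,
and that every NIT iterate with $\mu_n\ge\delta$ satisfies
\begin{equation} \label{eq:main}
\norm{x^\dag-x_n}\ \le\ \E_N(\mu_n)\ \le\ \E_1(\mu_n),
\qquad N:=\frac{(\lambda_1+\dots+\lambda_n)^2}{\lambda_1^2+\dots+\lambda_n^2}.
\end{equation}
The multipliers are unrestricted and may depend on the data in any way. In the other
direction, a rule that reaches the level $\mu$ in at most $n$ steps, and whose normalized
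multipliers depend continuously on the data, has worst-case error at least $\E_n(\mu)$.
These inequalities hold with constant one, for each such operator, each solid set and
each noise level.

\medskip\noindent
The following earlier results are the closest to ours.

$\bullet$ In \cite{BLS} the rrNIT method is shown to have monotone errors and
geometrically decaying residual excess $\mu_k-\delta$, and to converge for exact data.
The strategy is extended to nonlinear problems in \cite{LMS}. Hanke and Groetsch
\cite{HG} prove order optimality of NIT with the discrepancy principle under the growth
condition $\lambda_k\le C\sum_{j<k}\lambda_j$, which \eqref{eq:range} does not impose.

$\bullet$ For one-parameter families of filters, order optimality of the discrepancy
principle is due to Vainikko \cite{V82}. See \cite{V83} for $\tau=1$ and \cite{NST,Ma}
for general source conditions. The usual splitting into approximation error and
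propagated noise \cite[Sec.~4.3]{EHN} gives a constant of the form
$(\tau+1)^{2\nu/(2\nu+1)}+C(\tau-1)^{-1/(2\nu+1)}$. For the single projection and
$\nu\le1/2$, it is well known that the second term can be dropped.
Theorem~\ref{th:low} removes it for every run. Exact constants for \emph{a priori}
parameter choices are studied in \cite{V87}.

$\bullet$ The single projection saturates at the rate $\sqrt\delta$ \cite{Gr}.
Theorem~\ref{th:high} identifies the leading constant in this regime, both for the
single projection and for the worst run.

$\bullet$ In linear regression, gradient flow is known to be within a factor $1.69$ of
ridge regression in estimation risk \cite{AKT}. Recent dominance theorems for gradient
descent and other filters are given in \cite{Wu,Kim}. These results concern random noise
and matched or tuned parameters, and they hold up to constant factors. Here the noise is
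deterministic, the parameter is determined by the residual, and no factor is lost.

\medskip\noindent
The remaining sections are arranged as follows. Section~\ref{sec:filters} introduces
the worst-case errors and an ordering of filters. Section~\ref{sec:comp} contains the
comparison theorem, whose proof deforms an instance for one filter into an instance that
is at least as bad for another. Section~\ref{sec:rr} applies it to the rrNIT method, and
Section~\ref{sec:concl} concludes.

\section{Filters and worst-case errors} \label{sec:filters}

Let $a:=\norm{A}^2$ and let $E$ be the spectral measure of $T$. The following
assumptions are in force throughout.

\medskip
\noindent{\bf (A1)} $A\ne0$ and $\Range(A)\ne Y$.

\medskip
\noindent{\bf (A2)} The nonempty set $M\subset\Ker(A)^\perp$ is \emph{solid}: if
$z\in M$, $z'\in X$ and $\norm{E(B)z'}\le\norm{E(B)z}$ for all Borel sets $B$, then
$z'\in M$.

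\medskip
Assumption (A1) holds whenever the range of $A$ is not closed, and for every nonzero
matrix with more rows than its rank. An operator is onto if and only if its adjoint is
bounded below, so (A1) provides vectors
\begin{equation} \label{eq:w}
w_i\in Y,\qquad \norm{w_i}=1,\qquad A^*w_i\to0 .
\end{equation}
If $\varphi$ is continuous and strictly increasing with $\varphi(0)=0$, then (A2) holds
for the source set
\[
M_{\varphi,\rho}:=\{\varphi(T)w:\norm w\le\rho\}
\]
and for the set $\{z:\norm{E([0,t])z}\le\rho\varphi(t)\text{ for all }t\ge0\}$. It also
holds for hyperrectangles in a singular basis with simple singular values.

\subsection{Filters and the discrepancy principle}

A \emph{filter} is a function $f\in C^1[0,a]$ with $f(0)=1$, $f>0$ and $f'<0$. We
associate with it the positive continuous functions
\begin{equation} \label{eq:g}
g_f(t):=\frac{1-f(t)}{t}=-\int_0^1f'(\xi t)\,d\xi,\qquad
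\ell_f:=\frac{g_f}{f},\qquad k_f:=(1+f)g_f=\frac{1-f^2}{t}.
\end{equation}
They satisfy
\begin{equation} \label{eq:ids}
1/f=1+t\,\ell_f,\qquad 1/g_f=t+1/\ell_f .
\end{equation}
If $x=g_f(T)A^*y^\delta$ and $r=y^\delta-Ax$, then
\begin{equation} \label{eq:res}
r=f(AA^*)y^\delta,\qquad x=\ell_f(T)A^*r,\qquad
\norm r^2=\norm{y^\delta}^2-\ip{k_f(T)A^*y^\delta}{A^*y^\delta}.
\end{equation}
The NIT iterate $x_n$ corresponds to $f(t)=\prod_{j\le n}(1+\lambda_jt)^{-1}$. For $n=1$
we have $\ell_f\equiv\lambda_1$. In general $\ell_f$ acts as a multiplier that varies
over the spectrum; gradient flow is rewritten in this way in \cite{AKT}.

A \emph{profile} is a function $h\in C^1[0,\infty)$ with $h(0)=1$, $h'<0$ and
$h(\infty)=0$. For $c>0$, the function $h(c\,\cdot)$ is a filter. Let $D$ be the set of
all $y^\delta$ with $\norm{y^\delta-Ax^\dag}\le\delta$ for some $x^\dag\in M$. For
$\mu\ge\delta$ and $y^\delta\in D$, the discrepancy principle defines
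\begin{equation} \label{eq:dp}
R_{h,\mu}(y^\delta):=g_{h(c\,\cdot)}(T)A^*y^\delta,\qquad
c:=\inf\{c'\ge0:\norm{h(c'AA^*)y^\delta}\le\mu\}.
\end{equation}
There are two \emph{degenerate cases}, and neither depends on $h$. If
$\norm{y^\delta}\le\mu$, then $c=0$ and the output is $0$. If $c=\infty$, then the
component of $y^\delta$ in $\Ker(A^*)$ has norm at least $\mu$. This forces $\mu=\delta$
and $y^\delta-Ax^\dag\in\Ker(A^*)$, and we let the output be $A^\dag y^\delta=x^\dag$.

The worst-case error of a map $R:D\to X$ is
\[
\Err(R):=\sup\big\{\norm{x^\dag-R(y^\delta)}:\ x^\dag\in M,\
\norm{y^\delta-Ax^\dag}\le\delta\big\}\in[0,\infty].
\]
For $1\le N<\infty$ let $h_N(t):=(1+t/N)^{-N}$, and let $h_\infty(t):=e^{-t}$. We put
\[
\E_N(\mu):=\Err(R_{h_N,\mu}).
\]
In particular $R_{h_1,\mu}(y^\delta)=\Proj_{\Omega_\mu}(0)$, including the degenerate
cases.

To describe multipliers that depend on the data we use \emph{families} of profiles
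$(h^\pi)_{\pi\in\Pi}$. Here $\Pi$ is a nonempty compact convex subset of a Euclidean
space, and $(\pi,t)\mapsto(h^\pi)'(t)$ is continuous. By \eqref{eq:g}, the functions
$g$, $\ell$ and $k$ of $h^\pi(c\,\cdot)$ then depend continuously on
$(\pi,c)\in\Pi\times(0,\infty)$ in the norm of $C[0,a]$. A \emph{rule} is a map
$\hat\pi:D\to\Pi$, and it defines the method
\[
R_{\hat\pi,\mu}(y^\delta):=R_{h^\pi,\mu}(y^\delta),\qquad \pi=\hat\pi(y^\delta).
\]
A single profile is a family in which $\Pi$ is a point. An \emph{$n$-step rule} is a rule
for the family
\begin{equation} \label{eq:simplex}
\Pi=\Big\{\pi\in[0,1]^n:\sum_j\pi_j=1\Big\},\qquad
h^\pi(t)=\prod_{j=1}^n(1+\pi_jt)^{-1}.
\end{equation}
It performs at most $n$ NIT steps, with multipliers $c\hat\pi_j(y^\delta)$, and outside
the degenerate cases it ends with residual $\mu$.

\subsection{An ordering of filters}

For a filter $f$ and a profile $h$, we write $f\preceq h$ if
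\[
u\mapsto h^{-1}(f(u))/u \quad\text{is nondecreasing on }(0,a].
\]
This is the \emph{star order} of reliability theory \cite{BP}, with $f$ and $h$ read as
survival functions. It holds whenever $h^{-1}\circ f$ is convex. In particular
$f\preceq h_N$ if $f^{-1/N}$ is convex, and $f\preceq h_\infty$ if $-\log f$ is convex.
Observe also that $g_f$ is nonincreasing whenever $f$ is convex.

\begin{lemma} \label{lem:order}
The following filters $f$ are convex and satisfy the stated relations.
\begin{enumerate}
\item If $f(t)=\prod_{j\le n}(1+\lambda_jt)^{-1}$, then $f\preceq h_N$ with $N$ as in
\eqref{eq:main}.
\item If $f=h_{N'}(c\,\cdot)$ and $1\le N\le N'\le\infty$, then $f\preceq h_N$.
\item If $f=h_n(c\,\cdot)$, then $f\preceq h^\pi$ for every $h^\pi$ in \eqref{eq:simplex}.
\end{enumerate}
\end{lemma}

\begin{proof}
All these filters are log-convex, hence convex.

For item 1, let $S_i(t):=\sum_j(\lambda_j/(1+\lambda_jt))^i$, so that $S_i'=-iS_{i+1}$.
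The function $F=f^{-1/N}$ satisfies $N^2F''/F=S_1^2-NS_2$. By the Cauchy--Schwarz
inequality,
\[
\big(\log(S_1^2/S_2)\big)'=2\,(S_3/S_2-S_2/S_1)\ge0 .
\]
Since $S_1^2/S_2=N$ at $t=0$, it follows that $F''\ge0$.

Item 2 is trivial for $N=\infty$. Otherwise $f^{-1/N}$ equals $(1+ct/N')^{N'/N}$ or
$e^{ct/N}$, and both are convex.

For item 3, the function
$h_n^{-1}(h^\pi(t))=n\big(\prod_j(1+\pi_jt)^{1/n}-1\big)$ is an increasing bijection of
$[0,\infty)$. It is concave, because the geometric mean is concave. Its inverse
$(h^\pi)^{-1}\circ h_n$ is therefore convex.
\end{proof}

\section{Comparison analysis} \label{sec:comp}

We first express the noise in terms of the error and the residual. If $e=x^\dag-x$ and
$r=y^\delta-Ax$, then $y^\delta-Ax^\dag=r-Ae$. Define
\begin{equation} \label{eq:psi}
\Psi(e,r):=\norm r^2-\norm{r-Ae}^2=2\ip{A^*r}{e}-\norm{Ae}^2 .
\end{equation}
When $\norm r=\mu$, the noise bound in \eqref{eq:ip} is equivalent to
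$\Psi(e,r)\ge\mu^2-\delta^2$. We therefore wish to change the filter without decreasing
either $\norm e$ or $\Psi$. The next lemma constructs a path along which a varying
combination of these two quantities is controlled.

\begin{lemma} \label{lem:path}
Let $f$ be a filter with $g_f$ nonincreasing, and let $(h^\pi)_{\pi\in\Pi}$ be a family
with $f\preceq h^\pi$ for all $\pi$. Let $z\in M$, $r\in Y$ and $e:=z-\ell_f(T)A^*r$.
Then there are $s_1>0$ and a continuous map
\[
K:=[-1,s_1]\times\Pi\ \ni\ q=(s,\pi)\ \longmapsto\
(c_q,\beta_q,z_q,r_q)\in(0,\infty)\times[0,\infty)\times M\times Y
\]
such that, with $f_q:=h^\pi(c_q\,\cdot)$, $x_q:=\ell_{f_q}(T)A^*r_q$ and $e_q:=z_q-x_q$,
\begin{enumerate}
\item $\norm{r_q}\le\norm r$;
\item $\beta_q=0$ if $s=-1$, and $\norm{e_q}\ge\norm e$ if $s=s_1$;
\item $\beta_q\norm{e_q}^2+\Psi(e_q,r_q)\ \ge\ \beta_q\norm e^2+\Psi(e,r)$.
\end{enumerate}
\end{lemma}

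\begin{proof}
By the spectral theorem we identify $\Ker(A)^\perp$ with a real space $L^2(\Sigma,m)$ on
which $T$ is multiplication by a function $t:\Sigma\to(0,a]$. Let $v:=A^*r$. After
composing the identification with multiplication by a sign function, we may assume
$v\ge0$. Write $A=UT^{1/2}$, where $U$ maps $\Ker(A)^\perp$ isometrically onto
$\overline{\Range(A)}$. Then $U(t^{-1/2}v)$ is the projection of $r$ onto
$\overline{\Range(A)}$. Hence the measure $d\kappa:=t^{-1}v^2\,dm$ has total mass at most
$\norm r^2$. We abbreviate $\ell:=\ell_f(t)$, so that $e=z-\ell v$.

\medskip\noindent\emph{Step 1: a threshold in the spectrum.}
Let $s_1:=a+\kappa(\Sigma)$. For $s\in[0,s_1]$, let $u=u(s)$ be the least number in
$[0,a]$ with $u+\kappa(\{t\le u\})\ge s$. Set
\[
\theta_s:=-1\ \text{ on }\{t<u\},\qquad \theta_s:=\xi\ \text{ on }\{t=u\},\qquad
\theta_s:=1\ \text{ on }\{t>u\},
\]
where $\xi\in[-1,1]$ is chosen so that $u+\frac12\int(1-\theta_s)\,d\kappa=s$. For
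$s\in[-1,0)$, set $u:=0$ and $\theta_s:=1$. As $s$ grows, $u$ does not decrease and
$\theta_s$ does not increase $\kappa$-a.e. Consequently
\[
|u(s)-u(s')|\le|s-s'|,\qquad
\int|\theta_s-\theta_{s'}|^2\,d\kappa\le2\int|\theta_s-\theta_{s'}|\,d\kappa\le4|s-s'| .
\]
Thus $r_q:=U(\theta_st^{-1/2}v)$ depends continuously on $q$, satisfies item 1, and has
$A^*r_q=\theta_sv$.

\medskip\noindent\emph{Step 2: the new filter and the weight.}
Define
\[
c_q:=\frac{(h^\pi)^{-1}(f(u))}{u}=\int_0^1\big((h^\pi)^{-1}\circ f\big)'(\zeta u)\,d\zeta,
\qquad \beta_q:=\frac{\min\{1,1+s\}}{g_f(u)},
\]
where the integral gives the value of $c_q$ at $u=0$. Both are continuous in $q$, and
$c_q>0$. Let $\tilde\ell:=\ell_{f_q}(t)$ and $d:=\beta_q-t$. Since $f\preceq h^\pi$, we
have $f_q\le f$ on $[0,u]$ and $f_q\ge f$ on $[u,a]$. Together with \eqref{eq:ids} and the
monotonicity of $g_f$, this gives
\begin{equation} \label{eq:cross}
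\tilde\ell\ge\ell\ \text{ and }\ d\ge1/\ell\ \text{ on }\{t\le u\};\qquad
\tilde\ell\le\ell\ \text{ and }\ d\le1/\ell\ \text{ on }\{t\ge u\}.
\end{equation}

\medskip\noindent\emph{Step 3: the new solution.}
We have $x_q=\tilde\ell\theta_sv$. Define
\[
e_q:=\begin{cases}
\min\{\,|z|-\tilde\ell\theta_sv,\ v/|d|\,\}&\text{where } d<0\text{ and }v>0,\\
|z|-\tilde\ell\theta_sv&\text{elsewhere,}
\end{cases}
\qquad z_q:=e_q+x_q .
\]
By \eqref{eq:cross}, $d<0$ implies $t>u$, and so $\theta_s=1$. Therefore
$0\le z_q\le|z|$, and $z_q\in M$ by (A2).

At each point of $\Sigma$, the value of $e_q$ is a continuous function of
$(\tilde\ell,\theta_sv,\beta_q)$, because $v/|d|\to\infty$ as $d\uparrow0$ where $v>0$.
Moreover $|e_q|\le|z|+Cv$ with $C$ independent of $q$. Every convergent sequence in $K$
has a subsequence along which $\theta_sv$ converges a.e.\ to its value at the limit.
Dominated convergence now shows that $e_q$ and $z_q$ are continuous in $q$.

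For $s=s_1$ we have $u=a$ and $\theta_sv=-v$. Hence
$e_q=|z|+\tilde\ell v\ge|z-\ell v|=|e|$, which proves item 2.

\medskip\noindent\emph{Step 4: the inequality.}
Let $\Phi(\varepsilon,\omega):=d\varepsilon^2+2\omega\varepsilon$. By \eqref{eq:psi},
item 3 follows by integration from the pointwise inequality
\begin{equation} \label{eq:pointwise}
\Phi(e_q,\theta_sv)\ge\Phi(e,v).
\end{equation}
Where $v=0$ we have $e_q=|e|$, and equality holds. Assume $v>0$. For $d>0$ we use
\[
\Phi(\varepsilon,\omega)=d\,(\varepsilon+\omega/d)^2-\omega^2/d .
\]
There are four cases, each of which relies on \eqref{eq:cross}.
\begin{enumerate}
\item[(i)] If $t<u$, then $d>0$, $\theta_s=-1$ and $1/d\le\ell\le\tilde\ell$. Hence
\[
e_q-v/d=|z|+(\tilde\ell-1/d)v\ \ge\ |z-(\ell-1/d)v|=|e+v/d| .
\]
\item[(ii)] If $t=u$, then $1/d=\ell=\tilde\ell$. Hence
\[
\Phi(e_q,\xi v)=dz^2-\xi^2v^2/d\ \ge\ dz^2-v^2/d=\Phi(e,v).
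\]
\item[(iii)] If $t>u$ and $d>0$, then $\theta_s=1$ and $\tilde\ell\le\ell\le1/d$. Hence
\[
e_q+v/d=|z|+(1/d-\tilde\ell)v\ \ge\ |z+(1/d-\ell)v|=|e+v/d| .
\]
\item[(iv)] If $t>u$ and $d\le0$, then $\theta_s=1$ and $e_q$ maximizes the concave
function $\Phi(\cdot,v)$ on $(-\infty,|z|-\tilde\ell v]$. This interval contains
$e=z-\ell v$, because $\tilde\ell\le\ell$.
\end{enumerate}
In each case \eqref{eq:pointwise} follows.
\end{proof}

We can now prove the comparison theorem. A fixed point argument selects a point of the
path at which neither $\norm e$ nor $\Psi$ has decreased. The vectors \eqref{eq:w} then
restore the norm of the residual.

\begin{theorem} \label{th:comp}
Assume (A1) and (A2). Let $f$ be a filter with $g_f$ nonincreasing, let
$(h^\pi)_{\pi\in\Pi}$ be a family with $f\preceq h^\pi$ for all $\pi$, and let
$\hat\pi:D\to\Pi$ be continuous. Let $x^\dag\in M$, $\norm{y^\delta-Ax^\dag}\le\delta$ and
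$x:=g_f(T)A^*y^\delta$. If $\mu:=\norm{Ax-y^\delta}\ge\delta$, then
\[
\norm{x^\dag-x}\le\Err(R_{\hat\pi,\mu}).
\]
In particular, $\norm{x^\dag-x}\le\Err(R_{h,\mu})$ for every profile $h$ with $f\preceq h$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:path} with $z=x^\dag$ and $r=y^\delta-Ax$. By \eqref{eq:res} and
\eqref{eq:psi}, we have $e=x^\dag-x$ and $\Psi(e,r)\ge\mu^2-\delta^2$. We may assume
$e\ne0$.

\medskip\noindent\emph{Step 1: admissible data.}
For $w_i$ as in \eqref{eq:w} and $q\in K$, let
\[
\gamma_i(q):=-\ip{r_q}{w_i}+\big(\ip{r_q}{w_i}^2+\mu^2-\norm{r_q}^2\big)^{1/2},\qquad
\hat r_i(q):=r_q+\gamma_i(q)w_i .
\]
Then $\norm{\hat r_i(q)}=\mu$ and $0\le\gamma_i(q)\le2\mu$. With
$B_\delta:=\{\eta\in Y:\norm\eta\le\delta\}$, define
\[
y_i(q):=Az_q+\Proj_{B_\delta}\big(\hat r_i(q)-Ae_q\big).
\]
These are admissible data for $z_q\in M$, and they depend continuously on $q$.

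\medskip\noindent\emph{Step 2: a fixed point.}
By Brouwer's theorem, the map
\[
K\to K,\qquad q=(s,\pi)\longmapsto
\Big(\Proj_{[-1,s_1]}\big(s+\norm e-\norm{e_q}\big),\ \hat\pi(y_i(q))\Big)
\]
has a fixed point $q_i$. If $\norm{e_{q_i}}<\norm e$, the first component of $q_i$ must be
$s_1$, which contradicts item 2 of the lemma. If $\norm{e_{q_i}}>\norm e$, that component
must be $-1$, and then $\beta_{q_i}=0$. So $\norm{e_{q_i}}\ge\norm e$ and
$\beta_{q_i}\norm{e_{q_i}}^2=\beta_{q_i}\norm e^2$. Item 3 now yields
\begin{equation} \label{eq:good}
\norm{e_{q_i}}\ge\norm e,\qquad \Psi(e_{q_i},r_{q_i})\ge\mu^2-\delta^2 .
\end{equation}
Write $y_i$, $\hat r_i$, $\gamma_i$ for the values at $q_i$. The second component of $q_i$
is $\pi_i:=\hat\pi(y_i)$. After passing to a subsequence, $q_i$ converges to some
$q_*=(s_*,\pi_*)$. We mark the values at $q_*$ by an asterisk; they also satisfy
\eqref{eq:good}.

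\medskip\noindent\emph{Step 3: the limit of the data.}
By \eqref{eq:psi} and \eqref{eq:good},
\[
\norm{\hat r_i-Ae_{q_i}}^2=\mu^2-\Psi(e_{q_i},r_{q_i})-2\gamma_i\ip{A^*w_i}{e_{q_i}}
\le\delta^2+o(1).
\]
Thus $\Proj_{B_\delta}$ moves its argument by $o(1)$, and $y_i=Ax_*+\hat r_i+o(1)$ in $Y$.
Using \eqref{eq:ids}, we obtain
\begin{equation} \label{eq:limits}
\norm{y_i-Ax_*}\to\mu,\qquad A^*y_i\to b:=Tx_*+A^*r_*=f_*(T)^{-1}A^*r_*,\qquad
x_*=g_{f_*}(T)b .
\end{equation}
Moreover $b\ne0$. Otherwise $A^*r_*=0$, and \eqref{eq:good} gives
$-\norm{Ae_*}^2\ge\mu^2-\delta^2\ge0$. Since $e_*\in\Ker(A)^\perp$, this would imply
$e_*=0$ and hence $e=0$.

\medskip\noindent\emph{Step 4: the limit of the reconstructions.}
For $c>0$ let $G_i(c):=\norm{h^{\pi_i}(cAA^*)y_i}^2$, which is nonincreasing in $c$. By
\eqref{eq:limits}, the vectors $g_{h^{\pi_i}(c_*\cdot)}(T)A^*y_i$ converge to $x_*$, and
so $G_i(c_*)\to\mu^2$. By \eqref{eq:res},
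\[
G_i(c)-G_i(c_*)\ \to\
\big\langle\big(k_{h^{\pi_*}(c_*\cdot)}-k_{h^{\pi_*}(c\,\cdot)}\big)(T)\,b,\ b\big\rangle .
\]
Since $0\ne b\in\Ker(A)^\perp$, this limit is positive for $c<c_*$ and negative for
$c>c_*$. Hence the parameters selected by \eqref{eq:dp} for $y_i$ and $h^{\pi_i}$ converge
to $c_*$, and $R_{\hat\pi,\mu}(y_i)\to x_*$. We conclude that
\[
\Err(R_{\hat\pi,\mu})\ \ge\ \lim_i\norm{z_{q_i}-R_{\hat\pi,\mu}(y_i)}=\norm{e_*}\ge\norm e .
\qedhere
\]
\end{proof}

The statements announced in the introduction follow at once.

\begin{corol} \label{cor:main}
Assume (A1) and (A2), and let $\mu\ge\delta$.
\begin{enumerate}
\item The function $N\mapsto\E_N(\mu)$ is nonincreasing on $[1,\infty]$.
\item If $x^\dag\in M$ and $\norm{y^\delta-Ax^\dag}\le\delta$, then every NIT iterate $x_n$,
$n\ge1$, with $\mu_n\ge\delta$ satisfies \eqref{eq:main}.
\item Every continuous $n$-step rule $\hat\pi$ satisfies
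\[
\E_n(\mu)\ \le\ \Err(R_{\hat\pi,\mu})\ \le\ \E_1(\mu).
\]
The lower bound is attained by $n$ equal multipliers, and the upper bound by a single
projection. The upper bound does not require continuity.
\end{enumerate}
\end{corol}

\begin{proof}
In the degenerate cases of \eqref{eq:dp}, all methods have the same output. For all
other data, item 1 follows from Theorem~\ref{th:comp} and item 2 of
Lemma~\ref{lem:order}. The lower bound in item 3 follows in the same way from item 3 of
that lemma. Item 2 follows from Theorem~\ref{th:comp}, item 1 of the lemma, and the
monotonicity just proved. It implies the upper bound in item 3.
\end{proof}

Solidity cannot be omitted. In Example~\ref{ex:data}, keep $y^\delta=y$ and $\mu=\sqrt2$,
take $M=\{x^\dag\}$, and let $\delta\to0$. Then $\E_1(\mu)$ tends to a limit of at most
$\sqrt2\,(1+4\varepsilon)$, while $\norm{x^\dag-x_2}>1/\varepsilon$.

\section{Worst-case error of the rrNIT method} \label{sec:rr}

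The \emph{output} of a run is its last iterate, or its limit if the run is infinite. Let
$W(p,\tau)$ be the supremum of the error of the output over all $x^\dag\in M$, all data
with $\norm{y^\delta-Ax^\dag}\le\delta$, and all runs.

\begin{theorem} \label{th:rr}
Assume (A1) and (A2), and let $p\in(0,1)$ and $\tau\ge1$. Every infinite run converges,
and
\begin{equation} \label{eq:W}
\E_1(\delta)\ \le\ W(p,\tau)\ \le\ \sup_{\delta\le\mu\le\tau\delta}\E_1(\mu)
\ =\ \sup_{0<p'<1}W(p',\tau).
\end{equation}
In particular, $W(p,1)=\E_1(\delta)$ for every $p$.
\end{theorem}

\begin{proof}
A run that stops at $k=0$ returns $0=\Proj_{\Omega_{\tau\delta}}(0)$. All other finite runs
are covered by Corollary~\ref{cor:main}. For an infinite run, \eqref{eq:range} gives
$\mu_k\to\delta$, so $\tau=1$. Let $f_k$ be the filter of $x_k$.

If $\sum\lambda_j<\infty$, then $f_k$ converges in $C^1[0,a]$ to a filter $f$. Both $f$ and
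$1/f$ are convex, as limits of convex functions. The iterates converge to
$g_f(T)A^*y^\delta$, whose residual is $\delta$. By Theorem~\ref{th:comp}, its error is at
most $\E_1(\delta)$.

If $\sum\lambda_j=\infty$, then $f_k\to0$ on $(0,a]$. The component of $y^\delta$ in
$\Ker(A^*)$ therefore has norm $\delta$, so the noise lies in $\Ker(A^*)$. Hence
$x_k=(I-f_k(T))x^\dag\to x^\dag$. This proves convergence and the second inequality in
\eqref{eq:W}.

Now fix $\mu\in[\delta,\tau\delta]$ and an instance for which
$\Proj_{\Omega_\mu}(0)\ne x^\dag$. If $\norm{y^\delta}\le\tau\delta$, the run returns $0$,
and $\norm{x^\dag}\ge\norm{x^\dag-\Proj_{\Omega_\mu}(0)}$ because $x^\dag\in\Omega_\mu$.
If $\norm{y^\delta}>\tau\delta$, then $\Proj_{\Omega_\mu}(0)$ is the output of a one-step
run when $p'$ is close to $1$, and for every $p'$ when $\mu=\delta$. The remaining
assertions follow.
\end{proof}

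Thus a worst-case bound for Morozov's method on a solid set, valid for the levels in
$[\delta,\tau\delta]$, holds for all runs with the same constant. We work this out in two
regimes.

\subsection{Low smoothness}

\begin{theorem} \label{th:low}
Assume (A1). Let $\varphi$ be continuous and strictly increasing on $[0,\infty)$, with
$\varphi(0)=0$ and $\varphi^2$ concave. Let $M=M_{\varphi,\rho}$,
$\Theta(t):=\sqrt t\,\varphi(t)$ and $t_*:=\Theta^{-1}((\tau+1)\delta/\rho)$. Then
\[
W(p,\tau)\le\rho\,\varphi(t_*)
\]
for all $p\in(0,1)$ and $\tau\ge1$, with equality if $t_*$ belongs to the spectrum of $T$.
For $\varphi(t)=t^\nu$, $0<\nu\le1/2$, the right-hand side equals
$\rho^{1/(2\nu+1)}((\tau+1)\delta)^{2\nu/(2\nu+1)}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:rr}, it suffices to bound the error $e$ of $x=\Proj_{\Omega_\mu}(0)$ for
$\mu\in[\delta,\tau\delta]$. We recall the classical argument, cf.\ \cite{NST}. Since
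$x^\dag\in\Omega_\mu$, we have $\ip{x}{e}\ge0$. For $e\ne0$, Jensen's inequality gives
\[
\norm e^2\le\ip{x^\dag}{e}\le\rho\norm{\varphi(T)e}
\le\rho\norm e\,\varphi\big(\norm{Ae}^2/\norm e^2\big).
\]
Also $\norm{Ae}\le(\tau+1)\delta=\rho\Theta(t_*)$. If $\norm e>\rho\varphi(t_*)$, then
$\norm{Ae}^2/\norm e^2<t_*$, which contradicts the displayed inequality.

Suppose that $t_*$ is in the spectrum. Take a unit vector $w$ with spectral support in
$[t_*-\varepsilon,t_*+\varepsilon]$, and let
\[
x^\dag:=\rho\,\frac{\Theta(t_*)}{\Theta(t_*+\varepsilon)}\,\varphi(T)w,\qquad
y^\delta:=\frac{\tau}{\tau+1}\,Ax^\dag .
\]
Then $\norm{Ax^\dag}\le(\tau+1)\delta$, so the data are admissible and the run stops at
$k=0$. Its error $\norm{x^\dag}$ tends to $\rho\varphi(t_*)$ as $\varepsilon\to0$.
\end{proof}

The extremal instances involve no multipliers. Hence, when $t_*$ is in the spectrum, all
strategies for choosing multipliers within \eqref{eq:range} have exactly the same
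worst-case error on this source set.

\subsection{High smoothness}

Let $\chi:=(\sqrt5-1)/2$, so that $\chi+\chi^2=1$ and $\chi^{5/4}\approx0.548$.

\begin{theorem} \label{th:high}
Assume (A1) and $\norm A=1$. Let $M=\{T^\nu w:\norm w\le\rho\}$ with $\nu>1/2$, and fix
$\rho>0$, $p\in(0,1)$ and $\tau\ge1$. Then
\[
W(p,\tau)\le\big(\chi^{5/4}+o(1)\big)\sqrt{\rho\delta}\qquad(\delta\to0).
\]
If the spectrum of $T$ contains a sequence $t_j\downarrow0$ with $t_{j+1}/t_j\to1$, then
both $W(p,\tau)$ and $\E_1(\delta)$ are asymptotic to $\chi^{5/4}\sqrt{\rho\delta}$.
\end{theorem}

\begin{proof}
Again it suffices to consider $x=\Proj_{\Omega_\mu}(0)$ with $\mu\in[\delta,\tau\delta]$.
By the interpolation inequality, every $z\in M$ with $\norm{Az}\le(\tau+1)\delta$ satisfies
\begin{equation} \label{eq:interp}
\norm z\le\rho^{1/(2\nu+1)}((\tau+1)\delta)^{2\nu/(2\nu+1)}=o(\sqrt\delta).
\end{equation}
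This settles the degenerate cases. In the other cases let $\lambda>0$ be the multiplier,
$F:=(I+\lambda AA^*)^{-1}$ and $\eta:=y^\delta-y$. Then $\norm{F(y+\eta)}=\mu$ and
\[
x^\dag-x=(I+\lambda T)^{-1}x^\dag-\lambda A^*F\eta .
\]
The first term obeys \eqref{eq:interp}, since $\norm{Fy}\le\mu+\delta$. The squared norm of
the second term is $Q:=\lambda\ip{F(I-F)\eta}{\eta}$.

Let $\alpha:=\min\{\nu+\frac12,2\}>1$. Since $\norm T=1$, we have
$\norm{Fy}\le\rho/\lambda$ and $\norm{F^2y}\le\rho\lambda^{-\alpha}$. As $\norm\eta\le\mu$,
\[
\Delta:=\ip{(I-F^2)\eta}{\eta}\le\norm{F(y+\eta)}^2-\norm{F\eta}^2
\le\rho^2\lambda^{-2}+2\rho\delta\lambda^{-\alpha}.
\]
On $[0,1]$, the function $\xi\sqrt{(1-\xi)/(1+\xi)}$ attains its maximum $\chi^{5/2}$ at
$\xi=\chi$. Hence $\xi(1-\xi)\le\chi^{5/2}\sqrt{1-\xi^2}$. Also
$\xi(1-\xi)\le(1-\xi^2)/2$. By spectral calculus and the Cauchy--Schwarz inequality,
\[
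Q\le\chi^{5/2}\lambda\delta\sqrt\Delta\qquad\text{and}\qquad Q\le\lambda\Delta/2 .
\]
For $\lambda\le2\rho/\delta$, the first bound gives
$Q\le\chi^{5/2}\rho\delta\,(1+O(\delta^{\alpha-1}))$. For $\lambda>2\rho/\delta$, the second
gives $Q\le\rho\delta/4+O(\delta^\alpha)$. These estimates are uniform in $x^\dag$, $\eta$
and $\mu$. Since $1/4<\chi^{5/2}$, the upper bound follows.

Under the additional hypothesis, there are spectral values
$t(\delta)\sim\chi^{3/2}\delta/\rho$. Take $x^\dag=\rho T^\nu w$, where $w$ is a unit
vector with spectral support in $[1-\delta,1]$. Take $\eta$ of norm $\delta$, with spectral
support for $AA^*$ in $[(1-\delta)t(\delta),(1+\delta)t(\delta)]$. For fixed $L>0$ and
$\lambda=L\rho/\delta$,
\[
\delta^{-2}\norm{F(y+\eta)}^2\ \to\ L^{-2}+(1+L\chi^{3/2})^{-2}\qquad(\delta\to0).
\]
The limit is strictly decreasing in $L$, and it equals $\chi+\chi^2=1$ at $L=\chi^{-1/2}$.
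So the multiplier of $\Proj_{\Omega_\delta}(0)$ satisfies
$\lambda\sim\chi^{-1/2}\rho/\delta$, and $(1+\lambda t(\delta))^{-1}\to\chi$. It follows that
$Q\sim\lambda\chi(1-\chi)\delta^2\sim\chi^{5/2}\rho\delta$. This is the required lower bound
for $\E_1(\delta)$, and \eqref{eq:W} transfers it to $W(p,\tau)$.
\end{proof}

\subsection{Remarks}

If $A$ is onto, we may regard it as an operator into $Y\times\R$. This leaves the iterates
unchanged and enforces (A1). The upper bounds in Theorems~\ref{th:low} and~\ref{th:high}
therefore also hold for surjective operators, such as invertible matrices.

For the geometric choice $\lambda_k=2^k$, the order $N$ in \eqref{eq:main} equals
$3(2^n-1)/(2^n+1)$. Thus, for $n\ge3$ and as long as $\mu_n\ge\delta$, the error of $x_n$ is
bounded by $\E_2(\mu_n)$.

Theorem~\ref{th:comp} also covers the Landweber filters $f(t)=(1-\omega t)^n$ with
$0<\omega<1/a$, since $f$ and $-\log f$ are convex. A Landweber iterate with residual
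$\mu\ge\delta$ thus has error at most $\E_\infty(\mu)$. In particular, the bound of
Theorem~\ref{th:low} holds for Landweber and Showalter approximations whose residual lies
in $[\delta,\tau\delta]$.

\section{Conclusions} \label{sec:concl}

For operators that are not onto and for solid sets of solutions, the freedom in the
range-relaxed choice of multipliers has no cost in worst-case accuracy relative to a
single projection. Among all chains of projections that end at a given level
$\mu\ge\delta$, the single projection has the largest worst-case error. Among continuous
rules with at most $n$ steps, the stationary rule has the smallest. As a consequence,
sharp constants for Morozov's method carry over to all runs of the rrNIT method,
including infinite runs with $\tau=1$.

The lower bound in Corollary~\ref{cor:main} uses continuity of the rule, through
Brouwer's theorem. We do not know whether a discontinuous $n$-step rule can have a
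worst-case error below $\E_n(\mu)$.

\end{document}
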